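# On the Number of Atoms of the Nonparametric Maximum Likelihood Estimator in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonparametric maximum likelihood estimator (NPMLE) fits a Gaussian mixture without any limit on the number of components. In low dimension it nevertheless selects very few of them, a property known as self-regularization. Existing bounds become vacuous before the dimension $d$ reaches the logarithm of the sample size $n$. We determine how far the property extends. For every true mixing distribution supported in a ball of radius $o(\sqrt{\log n})$, we prove that the NPMLE has $(2e\log n/d)^{d/2}\,n^{o(1)}$ atoms when $d\le 2\log n$, and $n^{1-o(1)}$ atoms in all higher dimensions. The lower bound comes from outlying observations. For the upper bound, we view the maximal log-likelihood as a convex function of the data, and show through a second-order envelope inequality that a large support forces a large curvature.

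## 1 Introduction

Gaussian mixtures are a basic model for clustering, density estimation and empirical Bayes denoising. The NPMLE of Kiefer and Wolfowitz [10] learns such a model by maximizing the likelihood over all mixing distributions. This convex problem has no tuning parameter, and it is equivalent to minimizing an entropic optimal transport cost to the data [16]. Since the model is infinitely overparameterized, one would like to know how many components the solution actually uses.

**Self-regularization.** Convex geometry provides a solution with at most $n$ atoms [12]. Polyanskiy and Wu [15] discovered that, on the real line and for subgaussian mixing distributions, the NPMLE has only $O(\log n)$ atoms. Their proof counts zeros of an analytic function of one variable, and they left the multivariate case open. Its deterministic part has no analogue for $d\ge2$, where bounded datasets can require arbitrarily many atoms [14].

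Several recent works address higher dimensions. Wang [19] proved that the NPMLE is almost surely unique, with at most $n$ atoms. Jiang [9] obtained a polylogarithmic bound for a randomly reweighted likelihood, with fixed dimension and a fixed compact parameter set. Han, Shen and Wu [6] proved the bound $O((\log n/\log\log n)^d)$ for the NPMLE restricted to a fixed hypercube.

**The role of the dimension.** Even if its constant is ignored, the last bound exceeds $n$ once $d$ passes $(1+o(1))\log n/\log\log n$. The same holds for the complexity terms $(\log n)^{d+1}$ and $(\log n)^d$ in the risk bounds of [17, 20]. To our knowledge, no bound below $n$ is available when $d$ is proportional to $\log n$, even for data drawn from a single Gaussian. *Up to which dimension does the NPMLE regularize itself, and how many atoms does it select along the way?*

We answer both questions, up to a factor $n^{o(1)}$, for mixing distributions of radius $o(\sqrt{\log n})$. The estimator is the ordinary NPMLE, with no reweighting and no constraint on its support. Our argument is related to that of Meyer and Woodroofe [13], who control the dimension of a fitted face in shape-restricted regression through Stein's identity. In a mixture model, perturbing the data only detects the *gradients* of the functions in the fitted face. Most of our work goes into recovering the dimension of the face from these gradients without losing a factor exponential in $d$.

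**Problem statement.** Let $\varphi$ be the standard Gaussian density on $\mathbf R^d$, and let $f_\pi(x)=\int\varphi(x-\theta)\,d\pi(\theta)$. We observe independent samples $X_1,\dots,X_n$ from $f_\star=f_{\pi_\star}$ and consider
$$\hat\pi\in\operatorname*{argmax}_{\pi}\ \sum_{i=1}^n\log f_\pi(X_i),$$
where $\pi$ ranges over all probability measures on $\mathbf R^d$. For Lebesgue-almost every dataset, $\hat\pi$ is unique and is supported on at most $n$ points [19]. We denote their number by $\hat k$, and set
$$\ell=\log n,\qquad N=\begin{cases}(2e\ell/d)^{d/2}&\text{if } d\le2\ell,\\ n&\text{if } d>2\ell.\end{cases}$$

**Theorem 1.** *Let $d=d_n\ge1$ be any sequence. Let $\pi_\star$, which may depend on $n$, be supported in a ball of radius $r=o(\sqrt{\log n})$. Then, for every $\varepsilon\in(0,1)$,*
$$\mathbf P\left(n^{-\varepsilon}N\le\hat k\le n^{\varepsilon}N\right)\longrightarrow1 .$$

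In particular, if $d/\log n\to c\in(0,\infty)$, then in probability
$$\frac{\log\hat k}{\log n}\longrightarrow\begin{cases}\frac c2\log\frac{2e}{c}&\text{if }c\le 2,\\ 1&\text{if }c>2.\end{cases}$$
The limit is smaller than one exactly when $c<2$.

We write $B_R$ for the closed centered ball of radius $R$, and $Z,Z'$ for independent standard Gaussian vectors. After a translation, we may assume that $\pi_\star$ is supported in $B_r$ with $r\ge1$. The notation $a\lesssim b$ means $a\le n^{o(1)}b$, where the $o(1)$ is deterministic and uniform over the measures, functions and points involved. The integer $n$ is always large enough, and case distinctions are made along subsequences.

**Outline.** Section 2 proves the lower bound by studying the observations that lie far from the bulk. Section 3 relates the atoms of $\hat\pi$ to the curvature of the maximal log-likelihood, and bounds this curvature by $n^{o(1)}N$. Section 4 converts this estimate into the upper bound on $\hat k$.

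## 2 Case study on the outlying observations

This section explains where $N$ comes from. In Section 2.1 we show that it counts the Gaussian vectors whose squared norm exceeds $2\log n$. In Section 2.2 we show that these vectors force the NPMLE to have many atoms.

### 2.1 The number of outliers

**Lemma 1.** *(i) If $d\le2\ell$, then $\mathbf E\min(n,e^{|Z|^2/2})\le2N$.*

*(ii) For any $d$, if $\ell\le\ell'=\ell+o(\ell)$, then $n\,\mathbf P(|Z|^2\ge2\ell')\gtrsim N$.*

*Proof.* Let $a=d/2\le\ell$. The variable $U=|Z|^2/2$ has density $u^{a-1}e^{-u}/\Gamma(a)$. Hence $\mathbf E[e^U;U\le\ell]=\ell^a/\Gamma(a+1)\le(e\ell/a)^a=N$. Chernoff's bound gives $n\,\mathbf P(U>\ell)\le N$, which proves (i).

Integrating the density over $[\ell',\ell'+1]$ and using $\Gamma(a)\le C(a/e)^a$, we get
$$\mathbf P(U\ge\ell')\ge\frac{\ell^ae^{-\ell'-1}}{(\ell'+1)\Gamma(a)}\gtrsim\frac Nn .$$
For $d>2\ell$, the probability is at least its value in dimension $\lfloor2\ell\rfloor$, where $N\ge n/\sqrt e$. ∎

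### 2.2 Consequences on the number of atoms

We use two elementary facts. First, if all observations lie in $B_R$, then $\hat\pi$ is supported in $B_R$, since projecting an exterior point onto this ball brings it closer to every observation. Second, optimality in the direction of $\delta_{X_i}$ gives $\sum_j\varphi(X_j-X_i)/f_{\hat\pi}(X_j)\le n$, and therefore
$$f_{\hat\pi}(X_i)\ge\varphi(0)/n.\tag{1}$$

**Proposition 1.** *Under the assumptions of Theorem 1, $\mathbf P(\hat k\ge n^{-\varepsilon}N)\to1$.*

*Proof.* Write $X_i=\theta_i+Z_i$ with $|\theta_i|\le r$.

Suppose first that $d>100\ell$. Since $\mathbf P(|Z|^2\le d/2)\le e^{-d/16}\le n^{-6}$, with probability tending to one all pairwise distances between observations are at least $\sqrt d-2r>2\sqrt{2\ell}$. By (1), each observation has an atom within distance $\sqrt{2\ell}$. Thus $\hat k=n$.

Now let $d\le100\ell$. We may assume $N>n^\varepsilon$, because $\hat k\ge1$. With probability tending to one, the observations and the atoms lie in $B=B_{20\sqrt\ell}$.

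Consider a probability measure with $k\le n$ atoms in $B$. Move its atoms to an $n^{-2}$-net of $B$, round its weights up to multiples of $n^{-2}$, and normalize. For data in $B$, this decreases the total log-likelihood by at most $2$. There are at most $e^{Ckd\ell}$ possible results, and the likelihood ratio of each against $f_\star$ has mean one. Markov's inequality and a union bound, including over $k$, give with probability tending to one
$$\sum_i\log\frac{f_{\hat\pi}(X_i)}{f_\star(X_i)}\le C\hat k\,d\ell.\tag{2}$$

Call $X_i$ an outlier if $f_\star(X_i)\le e^{-3}\varphi(0)/n$. This holds whenever $|Z_i|\ge\sqrt{2\ell+6}+2r$. By Lemma 1(ii), the number of outliers is binomial with mean $\gtrsim N$. With probability tending to one, we can therefore select $s=\lceil n^{-\varepsilon/2}N\rceil\le n/2$ of them.

Give mass $1/n$ to each selected outlier, and add $(1-s/n)\pi_\star$. The log-likelihood ratio of this measure is at least $3s+n\log(1-s/n)\ge s$. By optimality of $\hat\pi$ and (2), $\hat k\ge s/(Cd\ell)\ge n^{-\varepsilon}N$. ∎

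## 3 Curvature of the maximal log-likelihood

From now on $d\le2\ell$. Section 3.1 introduces the value function of the likelihood problem. Section 3.2 shows that its Hessian controls differentiation on the space spanned by the fitted components. Section 3.3 establishes a deviation inequality for mixtures, which we use in Section 3.4 to bound this Hessian.

### 3.1 Definitions and requirements

Set $D=6\sqrt\ell$. Gaussian concentration and the Cauchy–Schwarz inequality give
$$\mathbf P(|X_1|>D)\le n^{-8},\qquad\mathbf E\big[1+|X_1|\,;\,|X_1|>D\big]\lesssim n^{-4}.\tag{3}$$
Let $\mathcal P$ be the set of probability measures on $B_D$. For $\pi\in\mathcal P$, define
$$L_\theta(x)=e^{\theta\cdot x-|\theta|^2/2},\qquad F_\pi=\int L_\theta\,d\pi(\theta)=f_\pi/\varphi,\qquad m_\pi=\nabla\log F_\pi .$$
The vector $m_\pi$ is the posterior mean and $\nabla m_\pi$ is the posterior covariance. Thus $|m_\pi|\le D$ and $0\le\operatorname{div}m_\pi\le D^2$. We abbreviate $F_{\pi_\star}$ and $m_{\pi_\star}$ to $F_\star$ and $m_\star$. Since $rD=o(\ell)$,
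$$|m_\star|\le r,\qquad\text{and}\qquad 1\lesssim F_\star\lesssim1,\quad n^{-54}\le F_\pi\le n^{18}\quad\text{on }B_D.\tag{4}$$

For a dataset $\mathbf x=(x_1,\dots,x_n)$, let
$$V_\pi(\mathbf x)=\sum_i\log F_\pi(x_i),\qquad V(\mathbf x)=\max_{\pi\in\mathcal P}V_\pi(\mathbf x).$$
A measure attaining this maximum is called a *maximizer*. When the data lie in $B_D$, the NPMLE is a maximizer.

The function $V$ is convex and Lipschitz. By Alexandrov's theorem, it has a second-order Taylor expansion at almost every point. Its pointwise Hessian is the density of the absolutely continuous part of its distributional Hessian, which is a positive semidefinite measure [4, Chapter 6]. At a point with such an expansion, and for a maximizer $\pi$, our measure of curvature is
$$T_\pi=\Delta V(\mathbf x)-\Delta V_\pi(\mathbf x)+\sum_i|m_\pi(x_i)-m_\star(x_i)|^2 .$$

### 3.2 A second-order envelope inequality

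Let $\theta_1,\dots,\theta_K$ be distinct atoms of a maximizer $\pi$, not necessarily all of them. The space $E=\operatorname{span}\{e^{\theta_j\cdot x}:j\le K\}$ has dimension $K$ and is stable under differentiation. For $g\in E$, set
$$\|g\|^2=\sum_{i=1}^n\frac{g(x_i)^2}{F_\pi(x_i)^2},\qquad\|\nabla g\|^2=\sum_{l=1}^d\|\partial_lg\|^2.\tag{5}$$

**Proposition 2.** *Suppose that $V$ has a second-order expansion at $\mathbf x$, and let $\pi$ be a maximizer. Then $\nabla_{x_i}V=m_\pi(x_i)$ and $T_\pi\ge0$. If $\|\cdot\|$ is a norm on $E$, then*

- *$\|\nabla g\|\le(r+\sqrt{2T_\pi})\|g\|$ on $E$,*
- *$\|\nabla g\|\le2r\|g\|$ on a subspace of $E$ of codimension at most $2T_\pi$.*

*Proof.* The function $V-V_\pi$ is nonnegative and vanishes at $\mathbf x$. Its gradient at $\mathbf x$ is therefore zero and its Hessian is positive semidefinite. This proves the first two claims.

Write $g\in E$ as $\int L_\theta\,d\mu$, where $\mu$ is a signed measure on $\{\theta_1,\dots,\theta_K\}$ of total mass $c$. Set $h=g/F_\pi$. For small $t$ of either sign, $\pi_t=\pi+t(\mu-c\pi)$ belongs to $\mathcal P$, and $F_{\pi_t}=F_\pi(1+t(h-c))$. Optimality of $\pi$ gives $\sum_i(h(x_i)-c)=0$, so that $\sum_i(h(x_i)-c)^2\le\|g\|^2$.

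For $v\in(\mathbf R^d)^n$, the inequality $V\ge V_{\pi_t}$ at $\mathbf x+tv$ yields
$$(V-V_\pi)(\mathbf x+tv)\ge t^2\Big[\sum_iv_i\cdot\nabla h(x_i)-\tfrac12\|g\|^2\Big]+o(t^2).$$
Define $A:E\to(\mathbf R^d)^n$ by $Ag=(\nabla h(x_i))_i$. Letting $t\to0$ and then maximizing over $g$, we obtain
$$v^\top(\nabla^2V-\nabla^2V_\pi)v\ge\|A^*v\|^2 .$$
Taking traces gives $\|A\|_{\mathrm{HS}}^2\le\Delta V-\Delta V_\pi$.

Now let $\tilde Ag=\big(\nabla h(x_i)+(m_\pi-m_\star)(x_i)h(x_i)\big)_i$. Each functional $g\mapsto h(x_i)$ has norm at most one, so $\|\tilde A\|_{\mathrm{HS}}^2\le2T_\pi$. Since $\nabla g/F_\pi=\nabla h+m_\pi h$, we have
$$\|\nabla g\|\le r\|g\|+|\tilde Ag|.$$
Both conclusions follow, because $r\ge1$ and at most $2T_\pi$ singular values of $\tilde A$ exceed one. ∎

**Discussion.** The identity for $\nabla V$ is the envelope theorem, proved by the same touching argument as in [8, Theorem 1]. It is shown there that the formula can fail when the objective with frozen maximizer is not differentiable. Here every $V_\pi$ is smooth, so a single exceptional null set serves for all maximizers. In particular, we never need to differentiate the atoms or the weights with respect to the data.

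### 3.3 Uniform deviations of mixtures

Let $H(\pi)^2=\int(\sqrt{f_\pi}-\sqrt{f_\star})^2$ and $\eta_\pi=H(\pi)+1/n$. We introduce the scales
$$\nu=\log(\sqrt\ell/r)\to\infty,\qquad\bar r=e^{-\sqrt\nu}\sqrt\ell,\qquad J=\lceil\ell\nu^{-1/4}\rceil .$$
They satisfy $r\le\bar r=o(\sqrt\ell)$ and $J=o(\ell)$, and hence $\binom{d+J}{J}\lesssim1$. Let
$$G_\pi=\int_{|\theta|>\bar r}L_\theta\,d\pi(\theta),\qquad\psi(t)=\min(t^2,t)\quad(t\ge0).$$
The next lemma shows that $F_\pi-F_\star$ is essentially the nonnegative function $G_\pi$ plus an element of a space of dimension $n^{o(1)}$.

**Lemma 2.** *For every $\pi\in\mathcal P$:*

1. *$\pi(|\theta|>\bar r)\lesssim\eta_\pi$.*
2. *$F_\pi-F_\star=G_\pi+P_\pi+R_\pi$, where $P_\pi$ is a polynomial of degree at most $J$. On $B_D$, we have $|\partial^\beta P_\pi|\lesssim\eta_\pi$ and $|\partial^\beta R_\pi|\lesssim1/n$ for $|\beta|\le2$.*
3. *$\mathbf E\,\psi(G_\pi(Z))\lesssim\eta_\pi^2$.*

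*Proof.* We first compare moments through their unbiased Hermite estimators, as in [21]. Let $P$ be a polynomial with $|P(z)|\le|z|^j$ on $\mathbf C^d$, where $j\le\ell$. Nonconstant monomials in $Z+iZ'$ have mean zero. Hence $\tilde P(x)=\mathbf EP(x+iZ')$ satisfies $\int\tilde Pf_\pi=\int P\,d\pi$. Since $\mathbf E|Z|^{2j}\le(d+2j)^j$,
$$\int|\tilde P|^2f_\pi\le\mathbf E(D+|Z|+|Z'|)^{2j}\le(2D)^{2j}.$$
Factoring $f_\pi-f_\star$ as a difference of squares and applying Cauchy–Schwarz, we get
$$\Big|\int P\,d(\pi-\pi_\star)\Big|\le2(2D)^jH(\pi).\tag{6}$$

Let $j$ be the least even integer above $2\ell/\nu$. Applying (6) to $(\sum_lz_l^2)^{j/2}$ gives
$$\pi(|\theta|>\bar r)\le(r/\bar r)^j+2(2D/\bar r)^jH(\pi).$$
Here $(r/\bar r)^j\le1/n$ and $(2D/\bar r)^j=e^{O(\ell/\sqrt\nu)}\lesssim1$. This proves the first point.

For $z\in\mathbf C^d$ with $|z|\le2D$, let $y=\theta\cdot z-|\theta|^2/2$ and $Q=\sum_{j\le J}y^j/j!$. Define
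$$P_\pi(z)=\int_{|\theta|\le\bar r}Q\,d\pi-\int Q\,d\pi_\star,$$
and define $R_\pi$ in the same way with $e^y-Q$ in place of $Q$.

Expanding $y^j$ by the binomial formula and applying (6) to each term gives $|\int y^jd(\pi-\pi_\star)|\le2(6D^2)^jH(\pi)$ for $j\le J$. Moreover, $|y|\le6D^2$ for $\theta\in B_D$, and
$$\sum_{j\le J}(6D^2)^j/j!\le(6eD^2/J)^J\lesssim1 .$$
Together with the first point, this yields $|P_\pi(z)|\lesssim\eta_\pi$. For $|\theta|\le\bar r$, we have $|y|\le3\bar rD$, so
$$|e^y-Q|\le(3e\bar rD/J)^J\le e^{-J\sqrt\nu/2}\le1/n .$$
Cauchy's estimates now give the second point.

On $B_D$, the bound $F_\star\lesssim1$ implies $\psi(|F_\pi-F_\star|)\lesssim(\sqrt{F_\pi}-\sqrt{F_\star})^2$. As $\psi(a+b)\le4\psi(a)+4\psi(b)$, the second point gives $\int_{B_D}\psi(G_\pi)\varphi\lesssim\eta_\pi^2$. The integral outside $B_D$ is at most $\int_{B_D^c}f_\pi\le2H(\pi)^2+2n^{-8}$. ∎

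Let $\mathcal P'=\{\pi\in\mathcal P:\pi(B_{\bar r})\ge1/2\}$. For $\pi\in\mathcal P'$, we have $F_\pi\gtrsim1$ on $B_D$. Write $u_\pi=(\partial^\beta F_\pi)_{|\beta|\le2}$.

A family $(\Phi_\pi)_{\pi\in\mathcal P'}$, continuous in $(\pi,x)$, is called *admissible* if $\Phi_{\pi_\star}=0$ and
$$|\Phi_\pi(x)|\lesssim1+|x|\ \text{ on }\mathbf R^d,\qquad|\Phi_\pi-\Phi_{\pi'}|\lesssim|u_\pi-u_{\pi'}|\ \text{ on }B_D .$$
We control its deviations by an offset process, in the spirit of [11].

**Lemma 3.** *For every admissible family, the nonnegative variable*
$$\mathcal Z(\Phi)=\sup_{\pi\in\mathcal P'}\Big[\sum_i\big(\Phi_\pi(X_i)-\mathbf E\Phi_\pi(X_1)\big)-\frac n2H(\pi)^2\Big]$$
*satisfies $\mathbf E\mathcal Z(\Phi)\lesssim N$.*

*Proof.* Let $t\in[n^{-1/2},1]$ be a parameter, to be fixed at the end. None of the implicit factors below depends on it. Define
$$\chi(x)=\min\big(t,\,n^{-1/2}e^{|x|^2/4}\big),\qquad\Omega=\{\chi<t\}\subset B_{\sqrt{2\ell}},\qquad I=\{i:X_i\in\Omega\}.$$
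By Lemma 1(i), $\mathbf E\chi(Z)^2\le2N/n$.

*Reduction to a linear process.* Symmetrization and Jensen's inequality allow us to replace the centered sum by $C\sum_i\xi_i\Phi_\pi(X_i)$, with independent standard Gaussians $\xi_i$, while keeping the offset. By (4),
$$\mathbf P(X_1\in B_D\setminus\Omega)\lesssim\mathbf P(\chi(Z)=t)\le2N/(nt^2).$$
Together with (3), this shows that the indices outside $I$ contribute $\lesssim N/t^2$ in expectation.

For the other indices, we condition on the data and use the Sudakov–Fernique inequality [1, Theorem 2.2.3]. Of two Gaussian processes with the same means, the one with larger increment variances has the larger expected supremum. It thus remains to bound
$$\mathbf E\sup_{\pi\in\mathcal P'}\Big[a_n\sum_{i\in I}\xi_i\cdot(u_\pi-u_{\pi_\star})(X_i)-\frac n2H(\pi)^2\Big],\tag{7}$$
where $a_n\lesssim1$ and the $\xi_i$ are now standard Gaussian vectors. We split this sum according to Lemma 2.

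The part coming from $R_\pi$ contributes $\lesssim1$ in expectation. The vectors $(\partial^\beta P_\pi(X_i))_{i\in I,|\beta|\le2}$ have norm $\lesssim\sqrt n\,\eta_\pi$ and lie in a common subspace of dimension at most $\binom{d+J}{J}$. If $\Pi$ is the projection onto that subspace, their contribution is at most
$$nH(\pi)^2/4+n^{o(1)}(1+|\Pi\xi|^2),$$
and $\mathbf E|\Pi\xi|^2\lesssim1$.

*The exterior part.* The remaining term is $a_n\int_{|\theta|>\bar r}W\,d\pi$, where $W(\theta)=\sum_{i\in I}\xi_i\cdot u_{\delta_\theta}(X_i)$. We compare $W$ with
$$\omega(\theta)=\mathbf E\chi(\theta+Z)=\mathbf E[\chi(Z)L_\theta(Z)].$$
The function $\chi$ is radially nondecreasing. Writing $Z^{(1)}$ for one coordinate of $Z$, we therefore have, for $x,\theta\in B_D$,
$$\omega(\theta)\ge\chi(x)\,\mathbf P\big(Z^{(1)}\ge(|x|-|\theta|)_+\big)\gtrsim\chi(x)e^{-|x-\theta|^2/2}.$$
For $x\in\Omega$, it follows that
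$$L_\theta(x)=n\chi(x)^2e^{-|x-\theta|^2/2}\lesssim n\chi(x)\omega(\theta).$$
Consequently $L_\theta^2\lesssim n^2\omega(\theta)^2$ on $\Omega$ and, by (4),
$$\mathbf E\sum_{i\in I}L_\theta(X_i)^2\lesssim n^2\omega(\theta)\,\mathbf E[\chi(Z)L_\theta(Z)]=n^2\omega(\theta)^2 .$$

A sum of independent variables in $[0,b]$ with total mean at most $b$ exceeds $yb$ with probability at most $e^{2-y}$. We apply this with $y=\ell^3$, and then use the conditional Gaussian tail of $W(\theta)$. For each $\theta$, we obtain $|W(\theta)|\lesssim n\omega(\theta)$ outside an event of probability $O(e^{-\ell^3})$.

Take a union bound over an $n^{-3}$-net of $B_D$, of cardinality $e^{O(\ell^2)}$. The function $\omega$ is $1$-Lipschitz and at least $n^{-1/2}$. Since $L_\theta\le n$ on $\Omega$, both the supremum of $|W|$ and its Lipschitz constant on $B_D$ are $\lesssim n\sum_i|\xi_i|$. Hence, with probability at least $1-n^{-4}$,
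$$|W(\theta)|\lesssim n\omega(\theta)\quad\text{for all }\theta\in B_D.\tag{8}$$
By Cauchy–Schwarz, the exterior part contributes $\lesssim1$ to (7) on the complementary event.

Finally, distinguishing the cases $G_\pi\le1$ and $G_\pi>1$ shows that $\chi G_\pi\le t\psi(G_\pi)+\chi^2/t$. Lemma 2 then gives
$$\int_{|\theta|>\bar r}\omega\,d\pi=\mathbf E[\chi(Z)G_\pi(Z)]\lesssim t\eta_\pi^2+\frac N{nt}.$$
Under (8), the exterior part is thus at most $b_n(tnH(\pi)^2+N/t)$, where $1\le b_n\lesssim1$ does not depend on $t$. Choose $t=1/(4b_n)$. The remaining half of the offset absorbs the first term, and all other contributions are $\lesssim N$. ∎

### 3.4 Expectation of the curvature

We can now bound the quantity that appears in Proposition 2.

**Theorem 2.** *Let $d\le2\ell$. There is a nonnegative random variable $T$ with $\mathbf ET\lesssim N$ such that, almost surely, $T_\pi\le T$ for every maximizer $\pi$.*

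*Proof.* We first bound the Hellinger error by the midpoint argument for convex models [18]. The family $\Phi_\pi=\log(F_\pi/F_\star)$ is admissible, and $\mathbf E\Phi_\pi(X_1)\le-H(\pi)^2$. If $\pi$ is a maximizer, then $\bar\pi=(\pi+\pi_\star)/2$ lies in $\mathcal P'$, and concavity gives $\sum_i\Phi_{\bar\pi}(X_i)\ge0$. Therefore $nH(\bar\pi)^2\le2\mathcal Z(\Phi)$. Since $H(\pi)\le4H(\bar\pi)$,
$$nH(\pi)^2\le32\,\mathcal Z(\Phi).\tag{9}$$

For a smooth bounded vector field $m$ with bounded derivative, let
$$\mathcal Dm(x)=(x-m_\star(x))\cdot m(x)-\operatorname{div}m(x).$$
As $\nabla\log f_\star=m_\star-x$, integration by parts gives $\mathbf E\,\mathcal Dm(X_1)=0$. Consider
$$\Psi_\pi=\mathcal D(m_\pi-m_\star)+|m_\pi-m_\star|^2 .$$
We have $|\Psi_\pi|\lesssim1+|x|$ for all $\pi\in\mathcal P$. Moreover, $\Psi_\pi$ is a quadratic expression in the ratios $\partial^\beta F_\pi/F_\pi$ with $|\beta|\le2$. These ratios are bounded by $D^2$ and satisfy
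$$\Big|\frac{\partial^\beta F_\pi}{F_\pi}-\frac{\partial^\beta F_{\pi'}}{F_{\pi'}}\Big|\le\frac{|\partial^\beta(F_\pi-F_{\pi'})|+D^2|F_\pi-F_{\pi'}|}{F_\pi}.$$
Hence $(\Psi_\pi)_{\pi\in\mathcal P'}$ is admissible.

For $\pi\in\mathcal P'$, we combine Lemma 2 with the identity
$$m_\pi-m_\star=\frac{\nabla(F_\pi-F_\star)-m_\star(F_\pi-F_\star)}{F_\pi}$$
and the bounds $|\nabla G_\pi|\le DG_\pi$ and $|m_\pi-m_\star|\le2D$. This gives $|m_\pi-m_\star|^2\lesssim\psi(G_\pi)+\eta_\pi^2$ on $B_D$. By (3), (4) and Lemma 2, $\mathbf E\Psi_\pi(X_1)\lesssim\eta_\pi^2$.

For $\pi\notin\mathcal P'$, Lemma 2 gives $H(\pi)\gtrsim1$, and we use the pointwise bound on $\Psi_\pi$. In both cases,
$$\sum_i\Psi_\pi(X_i)\lesssim\mathcal Z(\Psi)+nH(\pi)^2+1+\sum_i|X_i|\mathbf 1_{|X_i|>D}.$$
By (3), (9) and Lemma 3, there is a variable $Y_1$ with $\mathbf EY_1\lesssim N$ that bounds the left-hand side for all maximizers.

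The envelope identity $\nabla_{x_i}V=m_\pi(X_i)$ now gives $T_\pi=Y_0+\sum_i\Psi_\pi(X_i)$, where
$$Y_0=\Delta V-\sum_i(X_i-m_\star(X_i))\cdot\nabla_{x_i}V+\sum_i\mathcal Dm_\star(X_i)$$
does not depend on $\pi$. Integrate the distributional Laplacian of $V$ against the joint density of the data, multiplied by smooth cutoffs increasing to one. Its singular part is nonnegative and $\nabla V$ is bounded, so
$$\mathbf E\Delta V\le\mathbf E\sum_i(X_i-m_\star(X_i))\cdot\nabla_{x_i}V .$$
Thus $\mathbf EY_0\le0$. The variable $T=Y_0+Y_1$ satisfies $T\ge T_\pi\ge0$ and $\mathbf ET\lesssim N$. ∎

## 4 Counting the atoms

By Section 3, differentiation has norm $o(\sqrt\ell)$ on a subspace of $E$ of codimension about $N$. We now show that this restricts the dimension of $E$. Section 4.1 proves that an exponential sum cannot be too small at all the observations. Section 4.2 applies this to high-order derivatives, and Section 4.3 completes the proof of Theorem 1.

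Throughout, $\varepsilon\in(0,1)$ is fixed and constants may depend on it.

### 4.1 Sampling of exponential sums

Let $K\le2n^{1-\varepsilon/2}$, and let $\mathcal E_K$ be the set of functions $\sum_{j\le K}c_je^{\theta_j\cdot x}$ with real coefficients and $\theta_j\in B_D$. For an entire function $g=\sum_\alpha g_\alpha z^\alpha$, define
$$M_g(R)=\max_{z\in\mathbf C^d,\,|z|\le R}|g(z)|,\qquad w(\alpha)=\max_{|z|\le1}|z^\alpha|,\qquad a_g(\alpha)=|g_\alpha|\,w(\alpha)D^{|\alpha|}.$$
Explicitly, $w(\alpha)=\prod_l(\alpha_l/|\alpha|)^{\alpha_l/2}$ and $w(0)=1$. We have $w(\alpha+\beta)\le w(\alpha)w(\beta)$ and $w(q\beta)=w(\beta)^q$. Cauchy's estimate on the polydisc with radii $D\sqrt{\alpha_l/|\alpha|}$ gives
$$a_g(\alpha)\le M_g(D).\tag{10}$$

**Lemma 4.** *Let $\lambda\ge1$ be a constant and $g\in\mathcal E_K\setminus\{0\}$. If $\alpha$ maximizes $a_g(\alpha)(2\lambda)^{|\alpha|}$, then*
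$$M_g(\lambda D)\le2^d(2\lambda)^{|\alpha|}a_g(\alpha)\qquad\text{and}\qquad|\alpha|\le n^2 .$$

*Proof.* The maximum is attained because $g$ is entire. The first inequality follows by summing the Taylor series, since $\sum_\gamma2^{-|\gamma|}=2^d$.

Suppose that $\alpha_l>8\lambda KD^2$ for some $l$, and let $\alpha^{(i)}$ denote $\alpha$ with its $l$-th coordinate decreased by $i$. Write
$$\prod_{j\le K}(z-\theta_{j,l})=z^K-\sum_{i=1}^Kb_iz^{K-i},\qquad|b_i|\le(KD)^i .$$
The moments $\mu_\gamma=\gamma!\,g_\gamma=\sum_jc_j\theta_j^\gamma$ satisfy $\mu_\alpha=\sum_ib_i\mu_{\alpha^{(i)}}$. Since $\alpha^{(i)}!/\alpha!\le(2/\alpha_l)^i$ and $w(\alpha)\le w(\alpha^{(i)})$,
$$a_g(\alpha)(2\lambda)^{|\alpha|}\le\sum_{i=1}^K\Big(\frac{4\lambda KD^2}{\alpha_l}\Big)^ia_g(\alpha^{(i)})(2\lambda)^{|\alpha^{(i)}|}.$$
The coefficients on the right sum to less than one, which contradicts maximality. Hence $|\alpha|\le8\lambda dKD^2\le n^2$. ∎

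**Proposition 3.** *There is a constant $\rho=\rho(\varepsilon)$ such that, with probability tending to one, all observations lie in $B_D$ and*
$$M_g(D)^2\le\rho\,M_g(\rho D)\max_i|g(X_i)|\qquad\text{for every }g\in\mathcal E_K.\tag{11}$$

The proof relies on four classical results.

- *Bernstein's lemma* [3]. A univariate polynomial $q$ of degree at most $m$ satisfies $|q(\mathrm i)|\le(1+\sqrt2)^m\max_{[-1,1]}|q|$.
- *Remez's inequality* [3]. For measurable $S\subset[0,1]$, the same polynomial satisfies $\max_{[0,1]}|q|\le(4/|S|)^m\sup_S|q|$.
- *The Goldberg–Jerrum bound* [5]. A family of sets defined by one polynomial inequality of degree $m\ge2$ with $k$ real parameters has VC dimension $O(k\log m)$.
- *The net theorem* [2]. Consider a family of VC dimension at most $v\le n$, and let $\eta\ge8/n$. The probability that $n$ independent samples miss some member of measure at least $\eta$ is at most $2(2en/v)^v2^{-\eta n/2}$.

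*Proof of Proposition 3.* Choose a constant $\tau\in(0,1/2)$ so small that $(1-\tau)^{-d}e^{9\tau^2D^2}\le n^{\varepsilon/4}$, and set $\Lambda=24/\tau$. We claim that every real polynomial $P$ of degree at most $m$, where $m\ge1$, satisfies
$$\mathbf P(X_1\in S_P)\ge\tfrac14n^{-\varepsilon/4},\qquad\text{where }S_P=\{x:|P(x)|\ge\Lambda^{-m}M_P(D)\}.\tag{12}$$

Let $a+\mathrm ib$ attain $M_P(D)$. Bernstein's lemma, applied to $t\mapsto P(a+tb)$, provides a real $y\in B_{2D}$ with $|P(y)|\ge3^{-m}M_P(D)$. For any $x$, Remez's inequality shows that $(1-t)x+ty\in S_P$ for at least half of the values $t\in[0,\tau]$. By Fubini's theorem, some $t\in[0,\tau]$ satisfies
$$\mathbf P\big((1-t)X_1+ty\in S_P\big)\ge1/2 .$$
Conditionally on the mean $\theta$ of $X_1$, this displaced vector has law $\mathcal N(\theta+t(y-\theta),s^2I)$ with $s=1-t$. Its likelihood ratio with respect to $\mathcal N(\theta,I)$ has second moment
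$$\big(s^2(2-s^2)\big)^{-d/2}\exp\Big(\frac{t^2|y-\theta|^2}{2-s^2}\Big)\le n^{\varepsilon/4}.$$
The Cauchy–Schwarz inequality gives (12).

Let $g_{\le m}$ be the Taylor polynomial of $g\in\mathcal E_K$ of degree $m$. For fixed $m\le n^3$, the sets $\{g_{\le m}^2\ge b\}$ are defined by a polynomial inequality of degree $O(m)$, with $K(d+1)+1$ parameters. Their VC dimension is $O(Kd\ell)\lesssim n^{1-\varepsilon/2}$. We apply the net theorem and a union bound over $m$. With probability tending to one, all observations lie in $B_D$ and
$$\max_i|g_{\le m}(X_i)|\ge\Lambda^{-m}M_{g_{\le m}}(D)\qquad\text{for all }g\in\mathcal E_K,\ 1\le m\le n^3 .$$

Set $\rho=\Lambda^2$. Normalize a nonzero $g$ so that $M_g(D)=1$, and write $Q=M_g(\rho D)\ge1$. Let $m$ be the least integer with $\Lambda^m\ge4Q$. Lemma 4 and (10) give $Q\le2^d(2\rho)^{n^2}$, so $m\le n^3$. Cauchy's estimates along complex lines give $M_{g-g_{\le m}}(D)\le\rho^{-m}Q\le\Lambda^{-m}/4$. Consequently,
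$$\max_i|g(X_i)|\ge\frac{\Lambda^{-m}}2\ge\frac1{8\Lambda Q}\ge\frac1{\rho Q},$$
which is (11). ∎

### 4.2 Dimension of a space with small derivatives

On the event of Proposition 3, a nonzero function of $\mathcal E_K$ cannot vanish at all the observations. Thus (5) defines a Euclidean norm on $E$.

**Proposition 4.** *Assume the event of Proposition 3. Let $E$ be spanned by $K$ distinct exponentials with frequencies in $B_D$, and equip it with the norm (5) for some $\pi\in\mathcal P$. Suppose that $\|\nabla g\|\le n\|g\|$ on $E$, and that $\|\nabla g\|\le2r\|g\|$ on a subspace $E_0$ of codimension $s$. Then*
$$K\le n^{\varepsilon/4}(s+1).$$

*Proof.* Let $p=\lceil\delta\ell\rceil$. Since $d\le2\ell$, we can choose the constant $\delta\in(0,1)$ so small that
$$S:=\binom{d+p}{p}\le\Big(\frac{e(d+p)}p\Big)^p\le n^{\varepsilon/10}.$$
Suppose that $K>n^{\varepsilon/4}(s+1)$. We construct a function whose derivatives are too small at the observations to satisfy (11).

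*Derivatives of order $p$.* The conditions $\partial^\gamma g\in E_0$ for all $|\gamma|<p$ define a subspace of codimension at most $Ss$. On it, iterating the hypothesis gives
$$\sum_{|\beta|=p}\frac{p!}{\beta!}\|\partial^\beta g\|^2\le(2r)^{2p}\|g\|^2 .$$
On all of $E$, the same inequality holds with $n$ in place of $2r$. For $|\beta|=p$, we have $\beta!/p!\le e^pw(\beta)^2$. Therefore the operator
$$A_\beta=\frac{\partial^\beta}{(4r)^pw(\beta)}:E\to E$$
has norm at most $n^p$, and at most $Ss$ of its singular values exceed one.

*Derivatives of order $qp$.* Horn's inequality [7, Theorem 3.3.4] states that the decreasing singular values of two operators satisfy $\prod_{i\le u}\sigma_i(AB)\le\prod_{i\le u}\sigma_i(A)\sigma_i(B)$. With $u=\lceil\ell Ss\rceil+1\le K$, it gives, for every integer $q\ge1$,
$$\sigma_u(A_\beta^q)\le n^{qpSs/u}\le e^{qp}.$$
Hence, on a subspace of codimension less than $u$,
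$$\|\partial^{q\beta}g\|\le(4er)^{qp}\,w(q\beta)\,\|g\|.\tag{13}$$

Intersect these subspaces over all $|\beta|=p$ and all $q\in\{1,2,4,\dots\}$ with $q\le n^2$. Require also that the Taylor coefficients of $g$ of order at most $p$ vanish. The total codimension is at most $5\ell^2S^2(s+1)<K$. We can therefore fix a nonzero $g\in E$ that satisfies all these conditions.

*Choice of a derivative.* Let $\alpha$ be given by Lemma 4 with $\lambda=\rho+1$, and normalize $g$ so that $a_g(\alpha)=1$. Then $p<|\alpha|\le n^2$, and
$$M_g((\rho+1)D)\le U:=2^d(2\rho+2)^{|\alpha|}.$$
Let $q$ be the largest power of two not exceeding $\max(1,|\alpha|/(d+p))$. We have $\sum_l\lfloor\alpha_l/q\rfloor\ge p$. Indeed, this sum equals $|\alpha|$ if $q=1$, and is at least $|\alpha|/q-d\ge p$ otherwise.

There is thus a multi-index $\beta$ with $|\beta|=p$ such that $\gamma=q\beta\le\alpha$ coordinatewise. Its order $j=|\gamma|=qp$ satisfies
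$$j\ge\delta\ell,\qquad|\alpha|+\ell\le2q(d+p)+\ell\le7j/\delta.\tag{14}$$

*The contradiction.* Let $g'=\partial^\gamma g\in E$ and $\kappa=\gamma!/(w(\gamma)D^j)$. Cauchy's estimate on polydiscs with radii $D\sqrt{\gamma_l/j}$ gives $M_{g'}(\rho D)\le\kappa U$. In the other direction, (10) and $w(\alpha)\le w(\alpha-\gamma)w(\gamma)$ give
$$M_{g'}(D)\ge|g_\alpha|\frac{\alpha!}{(\alpha-\gamma)!}\,w(\alpha-\gamma)D^{|\alpha|-j}\ge\kappa .$$
By (11), it follows that $\max_i|g'(X_i)|\ge\kappa/(\rho U)$.

On the other hand, $\max_i|g(X_i)|\le U$. Thus (13) and the bounds on $F_\pi$ in (4) give
$$\max_i|g'(X_i)|\le n^{73}(4er)^jw(\gamma)U .$$
Since $\gamma_l!\ge(\gamma_l/e)^{\gamma_l}$, we have $\kappa/w(\gamma)\ge(j/(eD))^j$. Combining these estimates with (14), we obtain
$$\Big(\frac{j}{4e^2rD}\Big)^j\le\rho\,n^{73}U^2\le e^{C(|\alpha|+\ell)}\le e^{7Cj/\delta}.$$
Hence $j=O(rD)=o(\ell)$, which contradicts $j\ge\delta\ell$. ∎

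### 4.3 Back to the NPMLE

*Proof of Theorem 1.* The lower bound is Proposition 1. The upper bound follows from $\hat k\le n$ when $N>n^{1-\varepsilon}$. We may therefore assume $N\le n^{1-\varepsilon}$, which implies $d\le2\ell$.

Set $K=\lceil n^{\varepsilon/2}N\rceil\le2n^{1-\varepsilon/2}$. With probability tending to one, the following hold together:

- the event of Proposition 3 occurs, so that $\hat\pi$ is a maximizer;
- $V$ has a second-order expansion at the data;
- $T_{\hat\pi}\le n^{\varepsilon/8}N\le n$, by Theorem 2 and Markov's inequality.

Suppose that $\hat k\ge K$, and form $E$ from $K$ atoms of $\hat\pi$. Proposition 2 shows that the hypotheses of Proposition 4 hold with $s\le2n^{\varepsilon/8}N$. Then $K\le3n^{3\varepsilon/8}N$, which is false for large $n$. Hence $\hat k<K\le n^\varepsilon N$. ∎

Because Theorem 1 allows arbitrary sequences, it also gives a statement for radii proportional to $\sqrt{\log n}$.

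**Corollary 1.** *For every $\varepsilon\in(0,1)$, there are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, all $d$, and all $\pi_\star$ supported in a ball of radius $c\sqrt{\log n}$,*
$$\mathbf P\left(n^{-\varepsilon}N\le\hat k\le n^\varepsilon N\right)\ge1-\varepsilon .$$

*Proof.* Otherwise, there are counterexamples with $c=1/j$ and strictly increasing sample sizes $n_j$. They form a sequence that contradicts Theorem 1. ∎

For $d\le2\log n$, the corollary covers every mixing distribution on the cube $[-c/\sqrt2,c/\sqrt2]^d$, whose side does not depend on $n$ or $d$.

## 5 Conclusion and discussion

We have identified the polynomial growth rate of the number of atoms of the Gaussian NPMLE, along every sequence of dimensions, for mixing distributions of radius $o(\sqrt{\log n})$. The support is polynomially smaller than the sample when $d/\log n$ stays below a constant smaller than $2$, and it has size $n^{1-o(1)}$ from $d=2\log n$ onward. The exponent is the same for a single Gaussian as for any other mixture in this class. It matches the number of observations whose noise has squared norm above $2\log n$.

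Two limitations remain. First, for $d=o(\log n)$ the theorem only gives $\hat k=n^{o(1)}$, so it does not recover the polylogarithmic precision of [6, 15] in fixed dimension. We do not know whether the factor $n^{o(1)}$ can be replaced by a power of $\log n$ that is independent of $d$. Second, the last step of Proposition 4 uses that $r/\sqrt{\log n}$ is small. For mixing distributions spread over a large multiple of $\sqrt{\log n}$, we expect both the exponent and the critical dimension to depend on the distribution, and we leave their determination open.
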